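# A Short Convergence Proof for Simulated Annealing with Inaccurate Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greening showed that simulated annealing on a finite, connected, symmetric state space tolerates cost errors bounded by a constant multiple of the current temperature. Under the schedule $d/\log t$, with $d$ large enough, it still converges in probability to the global minima. His proof rests on Tsitsiklis's multiscale theory of Markov chains with rare transitions.

We prove the theorem from first principles, with one lemma obtained by counting entries into and exits from a set. For the same spaces and errors we show: 1) Convergence holds whenever $d$ is at least the depth of the deepest non-global minimum, equality included. 2) Costs may be real, and errors may depend on the history of the run. 3) The failure probability decays at least as fast as some negative power of $t$. 4) When that depth is positive, convergence holds for every nonincreasing schedule that tends to zero and meets Hajek's divergence condition.

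Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: *probabilistic algorithms*

General Terms: Algorithms, theory.

Additional Key Words and Phrases: Simulated annealing, range-errors, critical depth, last-visit decomposition.

## 1. *Introduction*

Simulated annealing searches a finite set for a state of least cost. It repeatedly proposes a neighbor of the current state. It accepts a move that does not raise the cost, and accepts a rise of $\Delta$ with probability $e^{-\Delta/T}$. The temperature $T$ falls as the run proceeds.

### 1.1. *Errors*

A program may see only approximate costs, because it uses a cheap estimate or because parallel processors hold outdated data. Greening [6] studied the effect of such errors. His convergence theorem for general spaces, Theorem 5.3 of [6], says that errors of order $T$ do not prevent convergence under logarithmic cooling.

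We take this as the main theorem of [6] and prove it in full. The separate results of that paper on conductance, fractal spaces and error measurement are not treated here.

### 1.2. *The Problem*

An error of order $T$ changes each move probability by a bounded factor. That much is immediate. The difficulty is that the factor need not tend to one, and it can change at every step. The process therefore need not approach the Boltzmann distribution. Greening resolves this by quoting a theorem of Tsitsiklis [11], which contains essentially all of the work.

We establish two facts directly:

¶ A long absence from the optimal set is unlikely.

¶ An absence that begins at an optimal state is much less likely still.

One estimate gives both. Summing it over the time of the last optimal visit proves the theorem.

### 1.3. *Prior Work*

Hajek [7] found the necessary and sufficient cooling condition for exact costs, by analyzing escapes from nested "cups." Tsitsiklis [11] allowed transition probabilities known only up to constant factors, and estimated multi-step transitions over a hierarchy of time scales. His theorem also covers non-reversible structures, which ours does not.

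Holley and Stroock [8] gave a concise analytic treatment of exact annealing, based on comparison with the Boltzmann distribution. Bouttier and Gavra [3] extended that method to noise that shrinks polynomially in time. Gelfand and Mitter [5] had earlier treated decreasing Gaussian noise.

The closest method to ours is that of Connors and Kumar [4]. They weight occupation probabilities by powers of $e^{-1/T}$, and show that the resulting "orders of recurrence" balance across every cut. This determines when a global minimum is hit with probability one. Borkar [2] gave a pathwise version, and Niemiro and Pokarowski [9] used these orders to describe tail events.

The weights and the cut balance below come from that line of work. Splitting at a last visit is also standard; Pemantle and Rosenthal [10] use it for processes that need not be Markov. Our contribution is a finite-time form of the cut balance for a single excursion, strong enough to be summed over last visits. It gives convergence in probability with no hierarchy of cups or time scales and no spectral estimate.

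### 1.4. *Contents*

§2 defines the process, and §3 gives the whole convergence proof. §4 checks that Greening's hypothesis, which he phrases through a pruning algorithm, implies ours. §5 draws two further consequences. §6 discusses stored costs, and §7 summarizes.

## 2. *Properties of Inaccurate Annealing*

Let $S$ be a set of $N$ states, with cost-function $C\colon S\to\mathbb R$ and set of global minima $S_0$. Subtract a constant so that $C=0$ on $S_0$. We assume $S_0\ne S$, since otherwise there is nothing to prove, and let $\delta>0$ be the least cost outside $S_0$.

The generation matrix $G$ is stochastic, symmetric and irreducible. Distinct states $i,j$ form an *edge* if $G_{ij}>0$. Let $g$ be the least value of $G_{ij}$ on an edge. The *height* of an edge is

$$h(i,j)=\max\{C(i),C(j)\}.$$

The *critical depth* $d^*$ is the least number such that every state $x$ has a path to $S_0$ on which no cost exceeds $C(x)+d^*$.

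Let $X_t$ be the state at time $t=2,3,\ldots$, with $X_2$ arbitrary. If $X_t=i$, step $t$ proposes $j$ with probability $G_{ij}$. It then accepts with probability

$$\exp\Big(-\big(\dot C(j,t)-\dot C(i,t)\big)^+\big/\,T(t)\Big), \tag{1}$$

where $y^+=\max\{y,0\}$. For some constants $b_1\le b_2$, the observed costs satisfy

$$b_1T(t)\le \dot C(k,t)-C(k)\le b_2T(t)\qquad\text{for all } k \text{ and } t. \tag{2}$$

The errors may be random, and may depend on the past and on the proposal. The proposal and the acceptance test use fresh randomness. At temperature zero the errors vanish, and a move is accepted exactly when it does not raise the cost.

For $T(t)>0$, put $\varepsilon_t=e^{-1/T(t)}$ and $K=e^{b_2-b_1}\ge1$. Errors shift the exponent in (1) by at most $b_2-b_1$, and $(C(j)-C(i))^+=h(i,j)-C(i)$. Hence, when $X_t=i$ and $j\ne i$,

$$K^{-1}G_{ij}\,\varepsilon_t^{\,h(i,j)-C(i)}\;\le\;\Pr[X_{t+1}=j\mid X_2,\ldots,X_t]\;\le\;K\,G_{ij}\,\varepsilon_t^{\,h(i,j)-C(i)}. \tag{3}$$

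## 3. *Convergence on General Spaces*

Fix $d\ge d^*$. For $2\le r<t$, let $U(r,t)$ be the event that none of $X_{r+1},\ldots,X_t$ lies in $S_0$. Define

$$Z(r,t)=\sum_{u=r+1}^{t}\varepsilon_u^{\,d},\qquad M=N\,(1+K^2/g)^N.$$

LEMMA 3.1. *If the temperature is positive and nonincreasing, then*

$$\Pr[U(r,t)\mid X_2,\ldots,X_r]\le\frac{M\eta}{Z(r,t)},\qquad\text{where}\quad \eta=\begin{cases}\varepsilon_r^{\,d+\delta}&\text{if }X_r\in S_0,\\ 1&\text{otherwise.}\end{cases} \tag{4}$$

*Proof.* Condition throughout on $X_2,\ldots,X_r$. Let $\tau$ be the first time after $r$ at which the process is in $S_0$, or $t+1$ if that is smaller. Fix $x\notin S_0$ and put $H=C(x)+d$. For $i\in S$ and $A\subseteq S\setminus S_0$, define the finite quantities

$$W(i)=\mathrm E\sum_{r\le u<\tau}\varepsilon_u^{\,H-C(i)}\,\mathbf 1[X_u=i],\qquad Q(A)=\mathbf 1[X_r\notin S_0]+\sum_{k\notin A}W(k).$$

Among the times $r\le u<\tau$, only $u=r$ can have $X_u\in S_0$. So $Q(S\setminus S_0)$ equals $\varepsilon_r^H$ if $X_r\in S_0$, and equals 1 otherwise. In both cases it is at most $\eta$.

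Suppose $x\in A\subseteq S\setminus S_0$. Choose an edge from $i\in A$ to $j\notin A$ of least height, and call that height $m$. Some path from $x$ to $S_0$ has all costs at most $H$, and it must leave $A$. Thus $m\le H$, and the weights $\varepsilon_u^{H-m}$ are nonincreasing and at most 1.

Entries into $A$ and exits from $A$ alternate. Match each exit with the entry just before it, whose weight is at least as large. Only the first exit can be unmatched, and only if $X_r\in A$. Therefore

$$\sum_{r\le u<\tau}\varepsilon_u^{H-m}\,\mathbf 1[X_u\in A,\,X_{u+1}\notin A]\;\le\;\mathbf 1[X_r\notin S_0]+\sum_{r\le u<\tau}\varepsilon_u^{H-m}\,\mathbf 1[X_u\notin A,\,X_{u+1}\in A]. \tag{5}$$

By (3), step $u$ exits $A$ from $i$ with probability at least $(g/K)\,\varepsilon_u^{m-C(i)}$. It enters $A$ from $k\notin A$ with probability at most $K\varepsilon_u^{m-C(k)}$, because every edge across the cut has height at least $m$. The event $u<\tau$ is determined by the history through time $u$, so taking expectations in (5) gives

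$$\frac gK\,W(i)\le K\,Q(A).$$

Consequently,

$$Q(A\setminus\{i\})=Q(A)+W(i)\le(1+K^2/g)\,Q(A). \tag{6}$$

Start with $A=S\setminus S_0$, and remove states by (6) until $x$ has been removed. This takes at most $N$ steps, and the final $Q$ includes the term $W(x)$. Hence

$$\mathrm E\sum_{r\le u<\tau}\varepsilon_u^{\,d}\,\mathbf 1[X_u=x]=W(x)\le(1+K^2/g)^N\eta .$$

Adding over $x\notin S_0$ shows that $\sum_{r\le u<\tau}\varepsilon_u^d\,\mathbf 1[X_u\notin S_0]$ has mean at most $M\eta$. On $U(r,t)$ this sum is at least $Z(r,t)$. Markov's inequality gives (4). □

THEOREM 3.2. *Let $S$ be finite, let $G$ be symmetric and irreducible, and let the observed costs satisfy (2). If $T(t)=d/\log t$ with $d\ge d^*$, then $\Pr[X_t\in S_0]\to1$ from every initial state.*

*Proof.* Suppose $d>0$, and let $2\le s<t$. If $X_t\notin S_0$, then either $U(s,t)$ occurs, or the last visit to $S_0$ was at some time $r$ with $s<r<t$. Thus

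$$\Pr[X_t\notin S_0]\le\Pr[U(s,t)]+\sum_{s<r<t}\Pr[X_r\in S_0,\ U(r,t)]. \tag{7}$$

Take $t\ge4$ and $s=\lfloor\sqrt t\rfloor$. The schedule gives $\varepsilon_u^d=1/u$. So $Z(s,t)\to\infty$, and the first term tends to zero by Lemma 3.1.

For $s<r<t$ we have $Z(r,t)\ge(t-r)/t$ and $\varepsilon_r^\delta\le t^{-\delta/(2d)}$. By Lemma 3.1, the sum in (7) is at most

$$M\,t^{-\delta/(2d)}\sum_{s<r<t}\frac{t}{r(t-r)}=M\,t^{-\delta/(2d)}\sum_{s<r<t}\Big(\frac1r+\frac1{t-r}\Big)\le 2M\,t^{-\delta/(2d)}(1+\log t), \tag{8}$$

which also tends to zero.

If $d=0$, the algorithm is greedy and exact, and $d^*=0$. Every non-optimal state can then reach a cheaper one without any rise in cost, and by repetition can reach $S_0$ in that way. So each $N$ steps reach $S_0$ with conditional probability at least $g^N$, and $S_0$ is never left. □

## 4. *The Pruning Hypothesis*

Theorem 5.3 of [6] assumes $R^d\subseteq S_0$, where $d$ is a nonnegative integer and $R^d$ is the output of a pruning algorithm. We check that this implies $d\ge d^*$. This section only translates the hypothesis, and involves no probability.

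In that setting, cost differences along edges are integers, so our normalized costs are integers. The algorithm starts with $D^0_{ij}=(C(j)-C(i))^+$ if $G_{ij}>0$, and $D^0_{ij}=\infty$ otherwise. Given $D^n$, it proceeds as follows.

1. $R^n$ consists of the states $i$ such that $D^n_{ij}=0$ implies $D^n_{ji}=0$ for every $j$.
2. Put $L_{ij}=D^n_{ij}-1$ if $i,j\in R^n$ and $D^n_{ij}\neq0$. Otherwise put $L_{ij}=D^n_{ij}$.
3. $D^{n+1}_{ij}$ is the least $L$-length of an admissible walk from $i$ to $j$. An admissible walk must begin with a step into $R^n$ if $i\notin R^n$, and must end with a step from $R^n$ if $j\notin R^n$.

(Figure 5 of [6] names $D^n$ as the length in its shortest-path step, while the worked example uses $L$. The proof below also holds with $L=D^n$.)

LEMMA 4.1. *If the costs are integers and $R^d\subseteq S_0$, then $d\ge d^*$.*

*Proof.* We show by induction that $D=D^n$ has two properties.

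(a) Its entries are nonnegative integers or $\infty$, and $C(i)+D_{ij}=C(j)+D_{ji}$.

(b) If $D_{ij}<\infty$, some path from $i$ to $j$ has all costs at most $C(i)+D_{ij}+n$.

Both hold for $n=0$. Assume them for $n$. Step 2 lowers both of $D_{ij},D_{ji}$ or neither, so $L$ satisfies (a), and satisfies (b) with $n+1$ in place of $n$.

Take an admissible walk $i_0,\ldots,i_k$ of finite $L$-length $\ell$. Its reverse is admissible and has length $\ell+C(i_0)-C(i_k)$. This gives (a) for $D^{n+1}$. By (a) for $L$, each step raises the cost by at most its length, so $C(i_p)+L_{i_pi_{p+1}}\le C(i_0)+\ell$ for every $p<k$. Joining the paths supplied by (b) for $L$ gives (b) for $D^{n+1}$.

Now let $x\notin S_0$. Then $x\notin R^d$, so $D^d_{xj}=0\ne D^d_{jx}$ for some $j$. By (a), $C(j)<C(x)$. By (b), some path from $x$ to $j$ has all costs at most $C(x)+d$. Repeating from $j$ leads to $S_0$ within the same bound. □

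Theorem 3.2 therefore contains Theorem 5.3 of [6]. The aperiodicity assumed there is not needed.

## 5. *Convergence Speed and Other Schedules*

Lemma 3.1 gives two further results for the process of §2.

COROLLARY 5.1. *Under the hypotheses of Theorem 3.2, $\Pr[X_t\notin S_0]=O(t^{-c})$ for some $c>0$.*

*Proof.* For $d=0$ we have already shown geometric decay. For $d>0$, choose an integer $\lambda\ge2e^{2M}$. Then

$$Z(r,\lambda r)\ge\log\frac{\lambda r+1}{r+1}\ge\log\frac\lambda2\ge2M.$$

By Lemma 3.1, $U(r,\lambda r)$ has probability at most $1/2$ given any history through time $r$. With $s=\lfloor\sqrt t\rfloor$, apply this at $r=s,\lambda s,\lambda^2s,\ldots$ to get

$$\Pr[U(s,t)]\le2^{-\lfloor\log_\lambda\sqrt t\rfloor}.$$

Combine this with (7) and (8). □

The exponent obtained this way is very small, and we do not claim it is sharp.

THEOREM 5.2. *For the process of §2, let $T(t)$ be positive and nonincreasing, with limit zero. Suppose $\sum_t e^{-d/T(t)}=\infty$ for some positive $d\ge d^*$. Then $\Pr[X_t\in S_0]\to1$.*

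*Proof.* Put $w_r=\varepsilon_r^d$ and $\theta=\min\{1,\delta/(2d)\}$. Let $p_r$ be the term with index $r$ in the sum in (7).

Lemma 3.1 gives $p_rZ(r,t)\le Mw_r\varepsilon_r^\delta$. Also $p_r\le K\varepsilon_r^\delta$ by (3), since step $r$ must leave $S_0$. As $Z(r-1,t)=w_r+Z(r,t)$, we obtain

$$p_r\,Z(r-1,t)\le(M+K)\,w_r\,\varepsilon_r^\delta.$$

For $s<r<t$ we have $\varepsilon_r^\delta\le w_r^{2\theta}\le w_s^\theta\,Z(r-1,t)^\theta$. Hence

$$p_r\le(M+K)\,w_s^\theta\,w_r\,Z(r-1,t)^{\theta-1}\le(M+K)\,w_s^\theta\int_{Z(r,t)}^{Z(r-1,t)}y^{\theta-1}\,dy.$$

Substituting in (7) yields

$$\Pr[X_t\notin S_0]\le\frac M{Z(s,t)}+\frac{M+K}{\theta}\big(w_s\,Z(s,t)\big)^\theta. \tag{9}$$

Fix $B>0$. For large $t$, take the largest $s<t$ with $Z(s,t)\ge B$. Then $Z(s,t)\le B+1$. Divergence of the series forces $s\to\infty$, so $w_s\to0$. By (9), $\limsup_t\Pr[X_t\notin S_0]\le M/B$. Let $B\to\infty$. □

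With exact costs and $d=d^*>0$, this is the sufficiency half of Hajek's theorem [7] for symmetric $G$.

## 6. *Stored Costs*

In (1), both observed costs obey the error bound for the current temperature. Greening's proof requires the same, in his inequality (116). A program that stores the observed cost of its current state, as in Figure 1 of [6], can violate this requirement and fail to converge.

For example, take a path $x,y,z$ with costs $1,2,0$. Give each edge, and a loop at each end, generation probability $1/2$. Then $d^*=1$. Use $T(t)=2/\log t$, start at $x$ with stored cost $1-T(2)$, and make all later evaluations exact. Until the first move, step $t$ leaves $x$ with probability $\frac12t^{-(1+T(2))/2}$. Since $T(2)>2$, these probabilities are summable, and the process stays at $x$ forever with positive probability.

At a fixed temperature, storing has a simple effect, familiar from the pseudo-marginal method [1]. Suppose each evaluation of state $i$ draws an independent error $v$ from a bounded or Gaussian law $\mu_i$. The chain of pairs $(i,v)$ is reversible for the measure $e^{-(C(i)+v)/T}\mu_i(dv)$, because the flow of accepted moves from $(i,v)$ to $(j,v')$ is the symmetric expression

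$$G_{ij}\,e^{-\max\{C(i)+v,\;C(j)+v'\}/T}\,\mu_i(dv)\,\mu_j(dv').$$

In this equilibrium, the Boltzmann weight of $i$ is multiplied by $m_i=\int e^{-v/T}\mu_i(dv)$. Each state probability therefore changes by a factor of at most $\max_i m_i/\min_i m_i$ in either direction. For errors in a common range of width $\gamma$, this factor is at most $e^{\gamma/T}$. For centered Gaussian errors with variances between $\underline\sigma^2$ and $\overline\sigma^2$, it is at most $e^{(\overline\sigma^2-\underline\sigma^2)/(2T^2)}$. These are the bounds of Theorems 3.1 and 3.6 of [6], for independent errors.

## 7. *Summary*

On a finite, connected, symmetric space, annealing under $T(t)=d/\log t$ converges for every $d\ge d^*$, provided errors stay within a constant multiple of the current temperature. The proof has three steps:

¶ Match each exit from a set with the preceding entry. This bounds the weighted time spent at the inner end of the set's lowest boundary edge.

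¶ Remove that state and repeat. This bounds the probability of a long absence from the optimal set.

¶ Sum over the last optimal visit. The sum loses a factor of $\log t$, while the cost gap $\delta$ gains a power of $t$.

No step refers to an equilibrium distribution, and the errors enter only through the constant $K$.
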